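# Spikes dissolve in the many-channel limit of the sparse-group Beurling-Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse-group Beurling-Lasso fits $v$ signals by nonnegative mixtures, and a group penalty of weight $\beta$ encourages the mixtures to share a few spikes. We ask whether the solution stays sparse when $v$ grows and the noise in each signal stays fixed. We consider a one-dimensional parameter, an arbitrary smooth dictionary, and random data on which the scalar Beurling-Lasso is nondegenerate. The answer is negative for all $\beta$ below a positive threshold that does not depend on $v$: the number of spikes tends to infinity, and most of the limiting mass is absolutely continuous. As $\beta\to0$, the rescaled limit converges in total variation to an explicit density. For noisy copies of one signal, with noise of size $\sigma$, we also show that the correct number of spikes is recovered for every $v$ when $\beta\gtrsim\sigma^2$, and that this order is sharp.

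## 1 Introduction

In multichannel spike recovery, one observes $v$ vectors

$$x_i=\sum_{s}C_{s,i}\,\varphi(\theta_s)+\text{noise}\ \in\mathbb R^L,\qquad C_{s,i}\ge0,$$

and looks for the parameters $\theta_s\in\mathcal T$ that they have in common. For a single channel, the Beurling-Lasso [3, 4] treats this as a convex problem over measures,

$$\min_{m\in\mathcal M_+(\mathcal T)}\ \tfrac12\|x-\Phi m\|^2+\alpha\, m(\mathcal T),\qquad \Phi m=\int\varphi\,dm. \tag{1}$$

Under a nondegeneracy condition and at low noise, (1) returns the correct number of spikes [5]. Their positions depend on the noise, so solving (1) in each channel gives no common support.

Poon and Golbabaee [1] couple the channels through a continuous version of the sparse-group norm of [6]. They prove support stability for a fixed number of channels, under a certificate condition and for noise of small Frobenius norm. In imaging, however, a channel is a voxel, and a larger image has more channels with the same noise in each. The in-vivo experiment of [2], for instance, has $230\times230$ voxels and a group weight $\beta=10^{-3}$.

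This suggests the following question. *If $\alpha$, $\beta>0$ and the noise per channel are fixed, does the solution remain sparse as $v\to\infty$?* One might expect the group term to act as a quantizer, merging the scattered positions into finitely many clusters whose number depends on $\beta$. We show that for small $\beta$ it produces a continuum instead.

### 1.1 Examples

Our main theorem applies to the following models, with noise that is small and has a compactly supported $\mathcal C^1$ density (see Remark 1).

**A homogeneous region.** All channels carry the same signal $\bar x$, so that $x_i=\bar x+\sigma\xi_i$. The assumption of a common support holds here in its strongest form.

**Mixed voxels.** Each channel draws its weights $(C_{s,i})_s$ from a finite list of nonnegative vectors, which may have zero entries. This models sparsity within the mixture weights, for which the sparse-group norm was designed.

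## 2 The many-channel limit

Throughout, $\mathcal T$ is a compact interval, $\varphi\in\mathcal C^\infty(\mathcal T;\mathbb R^L)$, and $\alpha>0$ is fixed. For $X=[x_1,\dots,x_v]$ and $\beta\in(0,1]$, the problem of [1] is

$$\min_{\mathbf m\in\mathcal M_+(\mathcal T;\mathbb R^v)}\ \tfrac12\|X-\Phi\mathbf m\|_F^2+\alpha\|\mathbf m\|_\beta,\qquad \|\mathbf m\|_\beta=(1-\beta)|\mathbf m|_1(\mathcal T)+\beta\sqrt v\,|\mathbf m|_2(\mathcal T). \tag{$\mathcal P_v$}$$

Here $|\mathbf m|_q$ is the variation measure for the $\ell_q$ norm on $\mathbb R^v$. The scalar measure $v^{-1/2}|\mathbf m|_2$ has the same support as $\mathbf m$ and gives each spike its root mean square amplitude. We study its limit as $v\to\infty$.

**Relationship to the signed group penalty.** Take $\beta=1$ and drop the sign constraint. The residuals $r_i$ then satisfy $x_i=(\mathrm{Id}+\int\varphi\varphi^\top d\rho)\,r_i$, with $\rho$ proportional to $|\mathbf m|_2$; see [9]. By Carathéodory's theorem, there is a solution with at most $L(L+1)/2$ spikes for every $v$. The effect described below is therefore absent from that problem.

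### 2.1 Main results

Our hypothesis concerns only the scalar problem (1).

**Definition 1.** *A vector $x\in\mathbb R^L$ is regular if $x=r^0+\sum_{j=1}^kc_j\varphi(y_j)$, where $k\ge0$, the $c_j$ are positive, $y_1<\dots<y_k$ are interior points of $\mathcal T$, and*

*(i) $\langle r^0,\varphi(\theta)\rangle\le\alpha$ on $\mathcal T$, with equality exactly at the $y_j$;*

*(ii) $h_j\overset{\text{def.}}=-\langle r^0,\varphi''(y_j)\rangle>0$ for all $j$;*

*(iii) the $2k$ vectors $\varphi(y_j),\varphi'(y_j)$ are linearly independent.*

In this case $r^0$ is the projection of $x$ onto $\{r:\max_\theta\langle r,\varphi(\theta)\rangle\le\alpha\}$, and $\sum_jc_j\delta_{y_j}$ is the unique solution of (1). Thus $k,r^0,y_j,c_j,h_j$ are functions of $x$. The set of regular vectors is open (Lemma 3).

**Assumption (A).** The vectors $x_1,x_2,\dots$ are i.i.d. with a $\mathcal C^1$ density $p$. The support of $p$ is compact and consists of regular vectors, and $k\ge1$ with positive probability.

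*Remark 1.* By openness, (A) holds if the noiseless signals are drawn from a compact set of regular vectors, with $k\ge1$ with positive probability, and one adds small independent noise with a compactly supported $\mathcal C^1$ density. A positive measure that satisfies the rank and nondegenerate source conditions of [5] gives a regular signal for all small $\alpha$. For an explicit example, let $\varphi$ be injective with $\|\varphi\|\equiv1$ and $\varphi'\neq0$. Then $c\,\varphi(y)$ is regular for every interior $y$ and every $c>\alpha$, with $r^0=\alpha\varphi(y)$.

Define continuous functions $A$ and $\mu_0$ on $\mathcal T$ by

$$A(\theta)\,d\theta=\mathbb E\sum_{j}h_j^{1/3}c_j^{5/3}\,\delta_{y_j},\qquad \mu_0=\frac32\Big(\frac{4A}{15}\Big)^{3/5}. \tag{2}$$

Their existence is justified after Lemma 3.

**Theorem 1.** *Under (A), there is a deterministic function $\delta(\beta)$, tending to $0$ as $\beta\to0$, such that the following holds almost surely. For every $\beta\in(0,1]$ and every choice of solutions $\mathbf m_v$ of $(\mathcal P_v)$, the measures $v^{-1/2}|\mathbf m_v|_2$ have bounded mass, and each of their weak limit points $\nu$ as $v\to\infty$ satisfies*

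$$\big\|(\alpha\beta)^{1/5}\,\nu-\mu_0(\theta)\,d\theta\big\|_{TV}\le\delta(\beta).$$

The norm in this statement matters. Weak convergence as $\beta\to0$ would be compatible with a finite set of clusters for each $\beta$. A bound in total variation rules this out at fixed $\beta>0$.

**Corollary 1.** *Assume (A). Let $U$ be an open interval, and fix $\beta$ with $\delta(\beta)<\int_U\mu_0$. Almost surely, the number of support points of $\mathbf m_v$ in $U$ tends to infinity with $v$. Moreover, for every fixed $n$, the $n$ heaviest spikes asymptotically carry at most a fraction $\delta(\beta)/(\int_{\mathcal T}\mu_0-\delta(\beta))$ of the mass of $|\mathbf m_v|_2$.*

Some restriction on $\beta$ is necessary, as the next deterministic result shows.

**Theorem 2.** *Let $\bar x$ be regular with $k\ge1$ spikes $\bar y_j$. There are $C,\sigma_0>0$, depending only on $\bar x,\alpha,\varphi$, such that the following holds for all $v$, all $0<\sigma\le\sigma_0$ and all data with $\max_i\|x_i-\bar x\|\le\sigma$.*

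*(a) If $\beta\ge C\sigma^2$, then $(\mathcal P_v)$ has a unique solution. It has exactly $k$ spikes, within $C\sigma$ of the $\bar y_j$.*

*(b) If $C\beta$ is less than the smallest eigenvalue of the empirical covariance of the $x_i$, then every solution has more than $k$ support points.*

For a homogeneous region, the two theorems establish a transition in $\beta$. The limit has exactly $k$ spikes when $\beta\ge C\sigma^2$, and it has an absolutely continuous part when $\beta$ is small. We do not determine the value of $\beta$ at which this part first appears.

### 2.2 Links to previous works

Support stability is due to Duval and Peyré [5] for scalar measures. It was extended to vector-valued measures in [1, 2], and by Carioni and Del Grande in [7]. These are low-noise results for a fixed number of channels. The proof of Theorem 2(a) follows their certificate argument while tracking $v$ and $\beta$. Butucea, Delmas, Dutfoy and Hardy [8] allow many channels and bound the prediction error of signed mixed-norm estimators. Representer theorems [10] give a solution of $(\mathcal P_v)$ with at most $Lv$ spikes. None of these results decides whether the number of spikes stays bounded, and we know of no earlier description of the limit in Theorem 1.

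For other convex problems over measures, the support is known to be small. Examples are the Gaussian mixture likelihood [11, 12] and quadratic rate-distortion problems with a bounded source [13]. Their certificates are analytic. Ours contains a positive part, and the proof exploits the resulting singularity in its fourth derivative.

Several ingredients have precedents. The reduction to one scalar measure adapts [9]. Formula (2) is analogous to the point density of Panter and Dite [14] in quantization. Truncated parabolas like ours appear in quadratically regularized optimal transport [15]. Testing the optimality conditions between consecutive knots is a standard device in convex regression [16]. The main new step is Proposition 2, which finds the sign of the fourth derivative of the certificate between support points, however close they are.

## 3 Proofs

### 3.1 Notations

Set $a=\alpha(1-\beta)$ and $b=\alpha\beta$. For $r\in\mathbb R^L$, let $P_r(\theta)=\langle r,\varphi(\theta)\rangle-a$. For a nonnegative measure $\rho$ on $\mathcal T$, with mass $|\rho|$, define

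$$\psi_\rho(r)=\tfrac12\int(P_r)_+^2\,d\rho,\qquad e_\rho(x)=\min_r\ \tfrac12\|x-r\|^2+\psi_\rho(r).$$

The minimizer $r_\rho(x)$ is a proximal map, so it is 1-Lipschitz, and $r_\rho(0)=0$. Its inverse is the Lipschitz map

$$S_\rho(r)=r+\int(P_r)_+\,\varphi\,d\rho .$$

We write $\rho'$ for the derivative of the distribution function of $\rho$. It exists a.e. and is the density of the absolutely continuous part of $\rho$.

**Outline of this section.** Section 3.2 reduces the limit $v\to\infty$ to a problem for a scalar measure $\rho$ with a certificate $\eta$, and Section 3.3 introduces coordinates. Section 3.4 shows that $\rho$ is nearly uniform, in a weak sense, at the scale $b^{2/5}$. This does not yet exclude a finer comb of spikes. Sections 3.5 and 3.6 show that $\eta''''$ would be positive on average between the teeth of such a comb, which contradicts dual feasibility. Section 3.7 concludes.

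### 3.2 Duality

**Definition 2.** *Given a compactly supported law for $x$, a measure $\rho\ge0$ is an equilibrium if*

$$\eta(\theta)\overset{\text{def.}}=\mathbb E\,\big(P_{r_\rho(x)}(\theta)\big)_+^2\le b^2\quad\text{on }\mathcal T,\qquad\text{with equality on }\operatorname{Supp}\rho .$$

**Lemma 1.** *A measure $\mathbf m$ solves $(\mathcal P_v)$ if and only if its components are $\mathbf m_i=(P_{r_i})_+\,\rho$, where $\rho$ is an equilibrium for the empirical law of the $x_i$ and $r_i=r_\rho(x_i)$. In that case $|\mathbf m|_2=b\sqrt v\,\rho$, and $[r_1,\dots,r_v]=X-\Phi\mathbf m$ is the projection of $X$ onto the convex set*

$$\mathcal K=\Big\{[r_1,\dots,r_v]:\ \tfrac1v\textstyle\sum_i(P_{r_i})_+^2\le b^2\text{ on }\mathcal T\Big\}.$$

*Proof.* Let $R=X-\Phi\mathbf m$ have columns $r_i$. By convexity and homogeneity, $\mathbf m$ is optimal if and only if $\alpha\|\mathbf n\|_\beta-\langle R,\Phi\mathbf n\rangle\ge0$ for all $\mathbf n\ge0$, with equality at $\mathbf n=\mathbf m$. With $u=d\mathbf n/d|\mathbf n|_2$, which is a nonnegative unit vector, this quantity equals

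$$\int\Big(b\sqrt v-\sum_iu_iP_{r_i}\Big)\,d|\mathbf n|_2 .$$

By Cauchy–Schwarz, it is nonnegative for all $\mathbf n$ exactly when $R\in\mathcal K$. It then vanishes at $\mathbf m$ exactly when $u_i=(P_{r_i})_+/(b\sqrt v)$ holds $|\mathbf m|_2$-a.e. With $\rho=|\mathbf m|_2/(b\sqrt v)$, these conditions say that $\mathbf m_i=(P_{r_i})_+\rho$, that $x_i=S_\rho(r_i)$, and that $\rho$ is an equilibrium. Finally, for $R'\in\mathcal K$,

$$\langle X-R,R'-R\rangle=\langle\Phi\mathbf m,R'\rangle-\alpha\|\mathbf m\|_\beta\le0.\qquad\square$$

**Lemma 2.** *An equilibrium $\rho$ satisfies $b^2|\rho|\le\mathbb E\|x\|^2$ and maximizes $\mathcal J(\rho)=\mathbb E\,e_\rho(x)-\frac12b^2|\rho|$ over nonnegative measures. Under (A), almost surely, every weak limit point of empirical equilibria is an equilibrium for $p$.*

*Proof.* With $r=r_\rho(x)$ we have $\int(P_r)_+^2d\rho\le\langle r,x-r\rangle\le\|x\|^2$. Taking expectations gives the mass bound. Using $r_\rho(x)$ as a competitor in $e_{\tilde\rho}(x)$ gives

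$$\mathcal J(\tilde\rho)-\mathcal J(\rho)\le\tfrac12\int(\eta-b^2)\,d(\tilde\rho-\rho)\le0.$$

Almost surely, the empirical laws converge weakly to $p$. If $\rho_v\to\rho$ weakly along a subsequence, then $S_{\rho_v}\to S_\rho$ and $r_{\rho_v}\to r_\rho$ locally uniformly. The certificates therefore converge uniformly, and the conditions $\eta\le b^2$ and $\int(b^2-\eta)\,d\rho=0$ pass to the limit. $\square$

Hence every $\nu$ in Theorem 1 equals $b\rho$ for an equilibrium $\rho$ for $p$. Set

$$w=b^{2/5},\qquad \mu=w^3\rho=b^{1/5}\nu .$$

We define $\delta(\beta)$ as the supremum of $\|\mu-\mu_0\,d\theta\|_{TV}$ over the equilibria for $p$. Until the end of the proof of Theorem 1, **we fix a sequence $\beta\to0$ and corresponding equilibria $\rho$**, and we omit the index of the sequence. It suffices to prove that $\mu\to\mu_0\,d\theta$ in total variation along a subsequence.

### 3.3 Coordinates

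We parametrize $r$ by the zeros of $P_r$. Fix a regular $\bar x$ with $k\ge1$ spikes $\bar y=(\bar y_j)$ and residual $\bar r$. Let $\varphi[\cdot,\cdot]$ denote the divided difference, which equals $\varphi'$ on the diagonal. For $s,t\in\mathcal T^k$, let $V(s,t)$ be the square matrix whose rows are the $\varphi(s_j)^\top$, the $\varphi[s_j,t_j]^\top$, and the rows of a fixed matrix $N\in\mathbb R^{(L-2k)\times L}$. By (iii), we can choose $N$ so that $V(\bar y,\bar y)$ is invertible. Put

$$r(s,t,z)=V(s,t)^{-1}(a\mathbf 1_k,\ \mathbf 0_k,\ z).$$

Let $(s,t,z)$ lie in a small ball $\Omega$ around $(\bar y,\bar y,N\bar r)$, and let $a$ be close to $\alpha$. Then $P=P_{r(s,t,z)}$ is negative away from the $\bar y_j$ and strongly concave near them. Near $\bar y_j$ it factors as

$$P(\theta)=(\theta-s_j)(t_j-\theta)\,H_j(\theta), \tag{3}$$

where $H_j$ is smooth in $(\theta,s,t,z,a)$, has bounded derivatives, and is bounded below by a positive constant. When $a=\alpha$ and $s=t$, we have $H_j(s_j)=h_j/2$, where $h_j=-P''(s_j)$ is a function of $(s,z)$.

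**Lemma 3.** *The regular set is open. Near $\bar x$, the map $(y,c,z)\mapsto x=r(y,y,z)|_{a=\alpha}+\sum_jc_j\varphi(y_j)$ is a smooth chart, with Jacobian*

$$\frac{|\det K|\,\prod_jh_j}{|\det V(y,y)|},\qquad K=\begin{pmatrix}\Sigma&F\\F^\top&0\end{pmatrix},\qquad \Sigma=\mathrm{Id}+\sum_j\frac{c_j}{h_j}\varphi'(y_j)\varphi'(y_j)^\top, \tag{4}$$

*where $F=[\varphi(y_1),\dots,\varphi(y_k)]$.*

*Proof.* For $(y,y,z)\in\Omega$ and any positive $c$, the image $x$ is regular, with spikes $y$ and amplitudes $c$. In particular the map is injective. Differentiating the equations that define $r$ gives $V\,dr=(0,(h_jdy_j)_j,dz)$. Hence $dx=\Sigma\,dr+F\,dc$.

Introduce an auxiliary variable $u\in\mathbb R^k$ by setting $V\,dr=(u,(h_jdy_j)_j,dz)$. The linear map

$$(dy,dz,dc,u)\mapsto K(dr,dc)=(\Sigma\,dr+F\,dc,\ u)$$

is block triangular, and its diagonal blocks are the differential of the chart and the identity. This gives (4). The matrix $K$ is invertible because $\Sigma\succ0$ and $F$ is injective, so the inverse function theorem applies. Openness at points with $k=0$ is clear. $\square$

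Since $y_j$ is a coordinate, a partition of unity shows that $A$ is continuous and compactly supported in the interior of $\mathcal T$. Moreover, $A(\theta)>0$ exactly when $\theta=y_j(x)$ for some $j$ and some $x$ with $p(x)>0$. Since $h_j$ does not depend on $c$, the map $x\mapsto(y_j,c_j/h_j)$ is a submersion.

### 3.4 The equilibrium at scale $w$

Define the blow-up $\mu^y$ of $\mu$ at a point $y$ by

$$\int f(\tau)\,d\mu^y(\tau)=\frac1w\int f\Big(\frac{\theta-y}w\Big)d\mu(\theta).$$

**Proposition 1.** *We have $|\mu|\to Q_0\overset{\text{def.}}=\int\mu_0$. Along a subsequence, for a.e. $y$ with $\mu_0(y)>0$, the measures $\mu^y$ converge vaguely to $\mu_0(y)\,d\tau$.*

*Proof.* For $\varepsilon>0$ and $x\in\operatorname{Supp}p$, define $\ell_j^\varepsilon$ and $u_j^\varepsilon$ by

$$c_j=\tfrac23h_j(\ell_j^\varepsilon)^3\,(\mu_0(y_j)+\varepsilon),\qquad u_j^\varepsilon=\tfrac12h_j(\ell_j^\varepsilon)^2 .$$

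Let $\kappa_\varepsilon=(\mu_0/(\mu_0+\varepsilon))^{5/3}$ and $Q_\varepsilon=\int\kappa_\varepsilon\,(\mu_0+\varepsilon)$. Then $\max\kappa_\varepsilon<1$, and $Q_\varepsilon\uparrow Q_0$ as $\varepsilon\downarrow0$. We have $\int(u_j^\varepsilon-\frac12h_j\tau^2)_+^2d\tau=\frac4{15}h_j^2(\ell_j^\varepsilon)^5$, and (2) gives

$$\mathbb E\sum_j\tfrac4{15}h_j^2(\ell_j^\varepsilon)^5\,\delta_{y_j}=\kappa_\varepsilon\,d\theta,\qquad \mathbb E\sum_jc_ju_j^\varepsilon=\tfrac54Q_\varepsilon. \tag{5}$$

Put $e^0(x)=\frac12\|x-r^0\|^2$ and $\mathcal E=w^{-2}(\mathcal J(\rho)-\mathbb E\,e^0)$. For every $r$,

$$\tfrac12\|x-r\|^2-e^0(x)=\tfrac12\|r-r^0\|^2-\sum_jc_j\big(\langle r,\varphi(y_j)\rangle-\alpha\big). \tag{6}$$

In Steps 1 and 2, the error terms are uniform on $\operatorname{Supp}p$ for fixed $\varepsilon$. Note that $b=w^{5/2}$ and $b^2|\rho|=w^2|\mu|$.

*Step 1: lower bound on $\mathcal E$.* Take $\tilde\rho=w^{-3}(\mu_0+\varepsilon)\,d\theta$ and

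$$g(\theta)=\sum_j\frac{\mu_0(y_j)+\varepsilon}{\mu_0(\theta)+\varepsilon}\,\Big(w^2u_j^\varepsilon-\tfrac12h_j(\theta-y_j)^2\Big)_+ .$$

The $j$th bump of $g\tilde\rho$ has mass $c_j$, mean $y_j$ and variance $(w\ell_j^\varepsilon)^2/5$. Hence $\zeta=\int g\varphi\,d\tilde\rho$ equals $x-r^0+O(w^2)$. Insert $\frac12(P_r)_+^2\ge gP_r-\frac12g^2$ into the definition of $e_{\tilde\rho}$ and minimize over $r$. This gives

$$e_{\tilde\rho}(x)-e^0(x)\ge-\tfrac12\|\zeta-(x-r^0)\|^2+\int gP_{r^0}\,d\tilde\rho-\tfrac12\int g^2d\tilde\rho=-\Big(\frac15+\frac25\Big)w^2\sum_jc_ju_j^\varepsilon+o(w^2).$$

Since $\mathcal J(\rho)\ge\mathcal J(\tilde\rho)$, we get $\liminf\mathcal E\ge-\frac34Q_\varepsilon-\frac12\int(\mu_0+\varepsilon)$. Letting $\varepsilon\to0$ gives $\liminf\mathcal E\ge-\frac54Q_0$.

*Step 2: upper bound on $\mathcal E$.* Define the convex functions

$$\Lambda_j(u)=-c_ju+\tfrac12\int\big(u-\tfrac12h_j\tau^2\big)_+^2\,d\mu^{y_j}(\tau).$$

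Choose uniformly bounded vectors $\varphi_j^*$ with $\langle\varphi_j^*,\varphi(y_l)\rangle=\mathbf 1_{j=l}$. Given $u_j\in[0,2u_j^\varepsilon]$, take

$$r=r^0+w^2\sum_j(u_j-w^{1/4})\,\varphi_j^* .$$

By (i), (ii) and compactness, $P_r$ can be positive only at points $\theta=y_j+w\tau$ with $\tau=O(1)$. At such points, for small $w$,

$$P_r(\theta)=w^2\big(u_j-w^{1/4}-\tfrac12h_j\tau^2\big)+b+O(w^3)\le w^2\big(u_j-\tfrac12h_j\tau^2\big).$$

With (6), this gives $e_\rho(x)-e^0(x)\le w^2\sum_j\Lambda_j(u_j)+o(w^2)$. Combining with Step 1,

$$-\tfrac54Q_0\le\mathbb E\sum_j\min_{[0,2u_j^\varepsilon]}\Lambda_j-\tfrac12|\mu|+o(1). \tag{7}$$

For fixed $\lambda\in(0,2]$, we also have

$$\mathbb E\sum_j\Lambda_j(\lambda u_j^\varepsilon)=-\tfrac54\lambda Q_\varepsilon+\tfrac12\int\big(\lambda^{5/2}\kappa_\varepsilon+o(1)\big)\,d\mu, \tag{8}$$

with $o(1)$ uniform in $\theta$. To see this, apply Fubini, substitute $y_j=\theta-w\tau$ in the charts of Lemma 3, and use uniform continuity and (5).

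Take $\lambda=1$. Since $\max\kappa_\varepsilon<1$, (7) and (8) show that $|\mu|$ is bounded, and that

$$\limsup\ \mathbb E\sum_j\Big(\Lambda_j(u_j^\varepsilon)-\min_{[0,2u_j^\varepsilon]}\Lambda_j\Big)\le\tfrac54(Q_0-Q_\varepsilon). \tag{9}$$

For general $\lambda$, use $\kappa_\varepsilon\le1$ and let $\varepsilon\to0$. Every limit point $Q$ of $|\mu|$ then satisfies $\frac54(\lambda-1)Q_0\le\frac12(\lambda^{5/2}-1)Q$. Letting $\lambda\to1$ from both sides gives $Q=Q_0$.

*Step 3: the blow-ups.* Almost surely $\mu_0(y_j)>0$, so $\ell_j^\varepsilon$ and $u_j^\varepsilon$ increase to finite limits $\ell_j^0$ and $u_j^0$ as $\varepsilon\downarrow0$. Let $\varepsilon$ tend to $0$ along our sequence, slowly enough that the expectation in (9) tends to $0$.

On $[0,2u_j^0]$, the function $\Lambda_j'$ is Lipschitz with constant $\mu^{y_j}([-2\ell_j^0,2\ell_j^0])$. This constant is bounded in probability, because $y_j$ has a bounded density and $\int\mu^y([-T,T])\,dy\le2T|\mu|$ for every $T$. Near-minimality of $u_j^\varepsilon$ therefore forces $\Lambda_j'(u_j^\varepsilon)\to0$, and then $\Lambda_j'(u_j^0)\to0$, in probability. Now $\Lambda_j'(u_j^0)=\frac12h_j\,\Delta(y_j,\ell_j^0)$, where

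$$\Delta(y,\ell)=\int(\ell^2-\tau^2)_+\,d\mu^y(\tau)-\tfrac43\ell^3\mu_0(y).$$

Let $\mathcal O$ be the set of values of $(y_j,\ell_j^0)$ for $p(x)>0$ and $j\le k(x)$. By the submersion property, $\mathcal O$ is open and projects onto $\{\mu_0>0\}$. For the same reason, Lebesgue measure on $\mathcal O$ is absolutely continuous with respect to $\mathbb E\sum_j\delta_{(y_j,\ell_j^0)}$. So $\Delta\to0$ in Lebesgue measure on compact subsets of $\mathcal O$.

Cover $\mathcal O$ by countably many open rectangles $I\times I'$ with compact closure in $\mathcal O$. The functions $(y,\tau_0,\ell)\mapsto\Delta(y+w\tau_0,\ell)$ tend to $0$ in measure on bounded subsets of $I\times\mathbb R\times I'$. Along a diagonal subsequence they converge a.e. Thus, for a.e. $y\in I$,

$$\int\big(\ell^2-(\tau-\tau_0)^2\big)_+\,d\mu^y(\tau)\to\tfrac43\ell^3\mu_0(y)\qquad\text{for a.e. }(\tau_0,\ell)\in\mathbb R\times I'.$$

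The measures $\mu^y$ are therefore locally bounded. By continuity, any vague limit point satisfies the limiting identity for all $(\tau_0,\ell)\in\mathbb R\times I'$. Differentiating in $\ell$ shows that it gives mass $2\ell\mu_0(y)$ to $(\tau_0-\ell,\tau_0+\ell)$. Taking differences of such intervals shows that it equals $\mu_0(y)\,d\tau$. $\square$

We work along this subsequence from now on.

**Lemma 4.** *Uniformly on $\operatorname{Supp}p$, we have $r_\rho(x)\to r^0(x)$. For small $\beta$, the set $\{P_{r_\rho(x)}>0\}$ consists of exactly $k(x)$ intervals $(s_j,t_j)$, which we call windows. Uniformly on $\operatorname{Supp}p$,*

$$s_j,t_j\to y_j,\qquad\int_{(s_j,t_j)}P_{r_\rho(x)}\,d\rho\to c_j.$$

*Proof.* Let $x'\to x$ in $\operatorname{Supp}p$ and $r'=r_\rho(x')\to r$ along a further subsequence. Comparing with $r^0(x')$ gives

$$\tfrac12\|x'-r'\|^2+\psi_\rho(r')\le e^0(x')+\tfrac12b^2|\rho|=e^0(x)+o(1).$$

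Every neighbourhood $U$ of $y_j(x)$ meets $\{\mu_0>0\}$. By Proposition 1 and Fatou's lemma, $\liminf\mu(U)>0$, so $\rho(U)\to\infty$. Since $\psi_\rho(r')$ is bounded, $\langle r,\varphi(y_j)\rangle\le\alpha$ for all $j$. Then (6) gives $r=r^0(x)$, which proves the first claim.

It follows that $P_{r_\rho(x)}$ is negative outside shrinking neighbourhoods of the $y_j$ and strictly concave inside them. Let $\tilde c_j$ be the mass of $(P_{r_\rho(x)})_+\,\rho$ near $y_j$. Then $x-r_\rho(x)=\sum_j\tilde c_j\,(\varphi(y_j)+o(1))$, and (iii) gives $\tilde c_j\to c_j$. In particular, no window is empty. $\square$

### 3.5 The fourth derivative of the certificate

Use a partition of unity to write $p$ as a finite sum of nonnegative $\mathcal C^1$ pieces $\pi$ with small supports. Pieces with $k=0$ do not contribute to $\eta$ for small $\beta$. For each other piece, we arrange that $(y,y,Nr^0)$ stays in a compact subset of one ball $\Omega$ of Section 3.3 as $x$ ranges over $\operatorname{Supp}\pi$.

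On $\Omega^+=\Omega\cap\{s_j<t_j\ \forall j\}$, put $\chi(s,t,z)=S_\rho(r(s,t,z))$. This map is injective and Lipschitz. By Lemma 4, for each small $\beta$, the set $\operatorname{Supp}\pi$ is the image under $\chi$ of a compact subset of $\Omega^+$. When no $s_j$ or $t_j$ is an atom of $\rho$, the differential of $S_\rho$ at $r(s,t,z)$ is

$$M=\mathrm{Id}+\sum_j\int_{(s_j,t_j)}\varphi\varphi^\top d\rho .$$

We have $\langle dr,\varphi(s_j)\rangle=-P'(s_j)\,ds_j$, the same identity at $t_j$, and $N\,dr=dz$. By (3), $\pi(x)\,dx$ therefore corresponds to $q\,ds\,dt\,dz$, where

$$q=\pi(\chi)\,\det M\ Y\prod_j(t_j-s_j),\qquad Y=\frac{\prod_jH_j(s_j)H_j(t_j)}{|\det V(s,t)|}. \tag{10}$$

Thus $\eta(\theta)=\sum\int\mathbf 1_{s_j<\theta<t_j}P(\theta)^2\,q$. Here and below, a bare $\sum$ runs over the pieces and over $j$. The symbol $\int_{s_j=\theta}$ denotes integration in all variables other than $s_j$.

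Define $B=\sum(B^\circ+B^-+B^+)$ and $\Gamma=\sum(\Gamma^-+\Gamma^+)$ by

$$B^\circ(\theta)=\int\mathbf 1_{s_j<\theta<t_j}\,(P^2)''''(\theta)\,q,$$

$$B^-(\theta)=\int_{s_j=\theta}\Big[6P'(s_j)P''(s_j)\,q+\det M\ \partial_{s_j}\Big(\frac{2P'(s_j)^2\,q}{\det M}\Big)\Big],$$

$$\Gamma^-(\theta)=\int_{s_j=\theta}2P'(s_j)^2\ \varphi(s_j)^\top M^{-1}\varphi(s_j)\ q .$$

The terms $-B^+$ and $\Gamma^+$ are given by the last two formulas with $t_j$ in place of $s_j$.

**Lemma 5.** *Let $\beta$ be small, and let $Z=\operatorname{Supp}\rho$.*

*(a) $B=\rho'\,\Gamma$ almost everywhere on $Z$.*

*(b) If $(\theta_1,\theta_2)$ is a component of $\mathcal T\setminus Z$ whose endpoints are interior to $\mathcal T$, then*

$$\int_{\theta_1}^{\theta_2}(\theta-\theta_1)^2(\theta_2-\theta)^2\,B(\theta)\,d\theta\le0 .$$

*Proof.* In the sense of distributions,

$$\big(\mathbf 1_{(s_j,t_j)}P^2\big)'''=\mathbf 1_{(s_j,t_j)}(P^2)'''+2P'(s_j)^2\delta_{s_j}-2P'(t_j)^2\delta_{t_j}.$$

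Since $q$ is bounded and compactly supported, $\eta\in\mathcal C^{2,1}$, and $\eta'''$ agrees a.e. with

$$\Psi(\theta)=\sum\Big[\int\mathbf 1_{s_j<\theta<t_j}(P^2)'''(\theta)\,q+\int_{s_j=\theta}2P'(s_j)^2q-\int_{t_j=\theta}2P'(t_j)^2q\Big].$$

Let $\theta$ be a point where $\rho'(\theta)$ exists and is finite, and vary $s_j$ with all other coordinates fixed. At $s_j=\theta$,

$$\partial_{s_j}\chi=M\,\partial_{s_j}r,\qquad\partial_{s_j}\det M=-\rho'(\theta)\,\det M\ \varphi(\theta)^\top M^{-1}\varphi(\theta).$$

The difference quotients are bounded uniformly in the other coordinates. Atoms at the other endpoints play no role, because those endpoints do not move. The same holds for $t_j$, with the opposite sign in the second formula. Since $(P^2)'''=6P'P''$ at a zero of $P$, dominated convergence gives

$$\Psi'(\theta)=B(\theta)-\rho'(\theta)\,\Gamma(\theta).$$

A function has derivative zero at almost every point of a level set at which it is differentiable. We apply this in turn to $\eta,\eta',\eta''$ and $\Psi$, starting from $\eta=b^2$ on $Z$. This gives $\Psi'=0$ a.e. on $Z$, which is (a).

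On $(\theta_1,\theta_2)$ we have $\rho'=0$ everywhere, so $\eta''''=B$, and $B$ is bounded. The function $b^2-\eta$ is nonnegative and vanishes, together with its derivative, at both endpoints. The same is true of the weight in (b). After four integrations by parts, the integral in (b) equals $-24\int_{\theta_1}^{\theta_2}(b^2-\eta)\le0$. $\square$

### 3.6 The limit of the coefficients

Fix a compact interval $I\subset\{\mu_0>0\}$, and choose $\lambda>1$ with $\lambda^{-1}<\mu_0<\lambda$ on $I$. For an integer $T\ge3$, let $G$ be the set of $\theta$ such that $[\theta-w,\theta+w]\subset I$ and

$$\lambda^{-1}\le\mu^\theta([i,i+1])\le\lambda\qquad\text{for all integers }-T\le i<T .$$

By Proposition 1, the Lebesgue measure of $I\setminus G$ tends to $0$. Let $G'=G+[-w,w]$, which is a subset of $I$.

**Proposition 2.** *If $T$ is large enough, there is a function $B_0$, bounded above and below by positive constants on $I$, such that*

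$$\int_{G'}\big(B_0-w^{-1}B\big)_+\,d\theta\to0,\qquad\int_{G'}\Big|w^{-4}\Gamma-\frac{B_0}{\mu_0}\Big|\,d\theta\to0 .$$

*Proof.* We work with one piece $\pi$ and use the coordinates $(s,\ell,z)$, where $t_j=s_j+2w\ell_j$. In these coordinates the Jacobian of $\chi$ is

$$J=\det M\ Y\prod_j4w^2\ell_j,$$

which we extend by $0$ outside $\Omega^+$. We write $\mu_j=\mu_0(s_j)$ and $h_j=h_j(s,z)$.

*Step 1: pointwise limits.* Fix $(s,\ell,z)$ with $(s,s,z)\in\Omega$ and all $\ell_j>0$. Assume that every $\mu_j$ is positive and that the blow-up limit of Proposition 1 holds at every $s_j$. By (3),

$$\chi\to\chi_0=r(s,s,z)|_{a=\alpha}+\sum_jc_j\varphi(s_j),\qquad c_j=\tfrac23h_j\ell_j^3\mu_j .$$

Let $D$ be the diagonal matrix with entries $D_j=\rho((s_j,t_j))$. Let $\bar\varphi_j$ be the $\rho$-average of $\varphi$ on $(s_j,t_j)$, and let $\bar F=[\bar\varphi_1,\dots,\bar\varphi_k]$. Then

$$M=\bar\Sigma+\bar FD\bar F^\top,\qquad\bar\Sigma=\mathrm{Id}+\sum_j\int_{(s_j,t_j)}(\varphi-\bar\varphi_j)(\varphi-\bar\varphi_j)^\top d\rho .$$

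The blow-up limits give

$$w^2D_j\to2\ell_j\mu_j,\qquad\bar\varphi_j=\varphi(s_j)+w\ell_j\varphi'(s_j)+o(w),\qquad\bar\Sigma\to\mathrm{Id}+\sum_j\tfrac23\ell_j^3\mu_j\,\varphi'(s_j)\varphi'(s_j)^\top .$$

The last limit is the matrix $\Sigma$ of (4) at the point $\chi_0$. Hence

$$\bar K=\begin{pmatrix}\bar\Sigma&\bar F\\\bar F^\top&-D^{-1}\end{pmatrix}\to K,\qquad \det M=\det D\ |\det\bar K| .$$

It follows that

$$J\to J_0=\frac{|\det K|}{|\det V(s,s)|}\prod_j2h_j^2\ell_j^2\mu_j . \tag{11}$$

The upper left, upper right and lower right blocks of $\bar K^{-1}$ are $M^{-1}$, $M^{-1}\bar FD$ and $D\bar F^\top M^{-1}\bar FD-D$. They all converge. So $M^{-1}$ tends to the upper left block $\Pi\succeq0$ of $K^{-1}$, and

$$M^{-1}\bar F=O(w^2),\qquad\bar F^\top M^{-1}\bar F=D^{-1}+O(w^4).$$

Put $\gamma_j=\varphi'(s_j)^\top\Pi\,\varphi'(s_j)\ge0$. The expansion of $\bar\varphi_j$ gives the first formula below, and differentiating (11) gives the second:

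$$w^{-2}\,\varphi(s_j)^\top M^{-1}\varphi(s_j)\to\frac{1+2\mu_j\ell_j^3\gamma_j}{2\ell_j\mu_j},\qquad\partial_{\ell_j}\log J_0=\frac2{\ell_j}+2\mu_j\ell_j^2\gamma_j . \tag{12}$$

*Step 2: convergence in $L^1$.* Set $J_0=0$ where some $\mu_j$ vanishes or $(s,s,z)\notin\Omega$. We claim that, for every continuous function $f$ that vanishes wherever $\pi$ does,

$$f(\chi)\,J\to f(\chi_0)\,J_0\quad\text{in }L^1(ds\,d\ell\,dz). \tag{13}$$

We may assume $f\ge0$. By Step 1, $\liminf f(\chi)J\ge f(\chi_0)J_0$ a.e. Both $f(\chi)J$ and $f(\chi_0)J_0$ have integral $\int f\,dx$. For the first, this is the change of variables $\chi$. For the second, it follows from (4) and $\partial c_j/\partial\ell_j=2h_j\ell_j^2\mu_j$, because $\mu_0(y_j(x))>0$ whenever $\pi(x)>0$. Scheffé's argument now gives (13).

The claim applies to $\pi$ and to the components of $\nabla\pi$, since a nonnegative $\mathcal C^1$ function has zero gradient at its zeros.

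*Step 3: bounds on the good set.* Suppose that $\chi\in\operatorname{Supp}\pi$ and that $|s_j-\theta|\le w$ for some $\theta\in G$. By Lemma 4, $\int_{(s_j,t_j)}P\,d\rho$ lies between two positive constants.

If $\ell_j\ge4$, then (3) gives $P\gtrsim w^2\ell_j$ on $[\theta+2w,\theta+3w]$. This interval has $\rho$-mass at least $w^{-2}/\lambda$. So $\ell_j\le C_0$ for a constant $C_0\ge4$ that does not depend on $T$.

Choose $T>2C_0+1$. The window then lies in $[\theta-Tw,\theta+Tw]$, so $w^2D_j\le2T\lambda$. Since $P\lesssim w^2$ on the window, we also have $w^2D_j\gtrsim1$. Finally, $M\succeq\mathrm{Id}+D_j\bar\varphi_j\bar\varphi_j^\top$ gives

$$\varphi(s_j)^\top M^{-1}\varphi(s_j)\le\frac2{D_j}+2\|\varphi(s_j)-\bar\varphi_j\|^2\lesssim w^2 . \tag{14}$$

*Step 4: the endpoint terms.* By (10),

$$w^{-1}B^-(\theta)=\int_{s_j=\theta}\big[g_1\,\pi(\chi)+\langle g_2,\nabla\pi(\chi)\rangle\big]\,J,$$

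where, with $\partial_{s_j}$ still taken at fixed $t$,

$$g_1=\frac1w\Big(6P'(s_j)P''(s_j)+2P'(s_j)^2\,\partial_{s_j}\log\big[(t_j-s_j)^3H_j(s_j)^2\,Y\big]\Big),\qquad g_2=\frac2wP'(s_j)^2\,M\partial_{s_j}r .$$

On the $l$th window, (3) gives $\partial_{s_j}P=-\mathbf 1_{l=j}\,(t_j-\theta)H_j+P\,\partial_{s_j}\log H_l$. Therefore

$$w\,M\partial_{s_j}r=-w\int_{(s_j,t_j)}(t_j-\theta)\,H_j\,\varphi\,d\rho+O\Big(w+w\int P_+\,d\rho\Big).$$

At the points of Step 1, this tends to $-h_j\ell_j^2\mu_j\,\varphi(s_j)=-\frac12\partial_{\ell_j}\chi_0$. Also $P'(s_j)/w\to h_j\ell_j$ and $P''(s_j)\to-h_j$. Hence

$$g_1\to-9h_j^2\ell_j,\qquad g_2\to-h_j^2\ell_j^2\,\partial_{\ell_j}\chi_0 .$$

By Step 3, $g_1$ and $g_2$ are uniformly bounded where $s_j\in G'$ and $\chi\in\operatorname{Supp}\pi$. We apply dominated convergence, with the $L^1$-convergent dominating functions supplied by (13). Up to an error that tends to $0$ in $L^1(G')$,

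$$w^{-1}B^-=-\int_{s_j=\theta}h_j^2\Big[9\ell_j\,\pi(\chi_0)+\ell_j^2\,\partial_{\ell_j}\big(\pi(\chi_0)\big)\Big]J_0 .$$

The function $\pi(\chi_0)$ has compact support in $\ell_j\in(0,\infty)$. Integrating by parts and using (12), we obtain, up to the same error,

$$w^{-1}B^-=\int_{s_j=\theta}h_j^2\ell_j\,\big(-5+2\mu_j\ell_j^3\gamma_j\big)\,\pi(\chi_0)J_0 . \tag{15}$$

In the same sense, (12), (13) and (14) give

$$w^{-4}\Gamma^-=\frac1{\mu_0(\theta)}\int_{s_j=\theta}h_j^2\ell_j\,\big(1+2\mu_j\ell_j^3\gamma_j\big)\,\pi(\chi_0)J_0 . \tag{16}$$

Reversing the orientation of $\mathcal T$ exchanges the two endpoints, so $B^+$ and $\Gamma^+$ have these same limits.

*Step 5: the interior term.* By Lemma 4, $(P^2)''''=6h_j^2+o(1)>0$ on the $j$th window, uniformly for $\chi\in\operatorname{Supp}\pi$. For any fixed $T'$,

$$w^{-1}B^\circ(\theta)\ge\int_0^{2T'}\!\!\int_{s_j=\theta-w\tau}\mathbf 1_{\tau<2\ell_j}\,\big(6h_j^2-o(1)\big)\,\pi(\chi)J\ d\tau .$$

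By (13) and the continuity of translations in $L^1$, the right side converges in $L^1(I)$ to

$$\int_{s_j=\theta}12h_j^2\min(\ell_j,T')\,\pi(\chi_0)J_0 .$$

For $\theta\in I$, the variable $\ell_j$ is bounded on the support of this integrand. So the minimum equals $\ell_j$ when $T'$ is large.

Add this limit to twice (15), and sum over the pieces and over $j$. The result is

$$B_0(\theta)=\sum\int_{s_j=\theta}2h_j^2\ell_j\,\big(1+2\mu_j\ell_j^3\gamma_j\big)\,\pi(\chi_0)J_0 .$$

This proves the first assertion, and (16) proves the second. For $\theta\in I$, the quantities $h_j,\ell_j,c_j$ lie between positive constants on the support of the integrand, and $\gamma_j\ge0$ is bounded. So $B_0$ is comparable to $A$ on $I$. $\square$

### 3.7 Proofs of the main results

*Proof of Theorem 1.* Let $I$, $G$ and $G'$ be as in Section 3.6, and let $Z=\operatorname{Supp}\rho$. We first show that $Z$ fills almost all of $I$.

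Let $W$ be the union of the components of $\mathcal T\setminus Z$ that meet $G$. For $\theta\in G$, the set $Z$ meets both $[\theta-w,\theta]$ and $[\theta,\theta+w]$. So each component $(\theta_1,\theta_2)$ of $W$ lies in $G'$, and Lemma 5(b) applies to it. On this component, put

$$\omega(\theta)=\frac{(\theta-\theta_1)^2(\theta_2-\theta)^2}{(\theta_2-\theta_1)^4}.$$

This function takes values in $[0,1]$ and has mean $1/30$. Summing Lemma 5(b) over the components and using Proposition 2, we find

$$\frac{\inf_IB_0}{30}\,\operatorname{Leb}(W)\le\int_W\omega B_0\le\int_W\omega\,(B_0-w^{-1}B)\le\int_{G'}(B_0-w^{-1}B)_+\to0 .$$

Since $G\setminus Z\subset W$, the measure of $I\setminus(Z\cap G)$ tends to $0$.

Almost everywhere on $Z\cap G$, Lemma 5(a) reads $\mu'\cdot w^{-4}\Gamma=w^{-1}B$. By Proposition 2, $(\mu_0-\mu')_+\to0$ in measure on $I$. The interval $I\subset\{\mu_0>0\}$ was arbitrary and $(\mu_0-\mu')_+\le\mu_0$, so $\int_{\mathcal T}(\mu_0-\mu')_+\to0$. Together with $|\mu|\to Q_0$, this gives

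$$\|\mu-\mu_0\,d\theta\|_{TV}=|\mu|-Q_0+2\int_{\mathcal T}(\mu_0-\mu')_+\,d\theta\to0 .$$

By the reduction in Section 3.2, the theorem follows. $\square$

*Proof of Corollary 1.* Suppose that infinitely many $\mathbf m_v$ have at most $n$ support points in $U$. Then some limit point $\nu$ is finitely supported in $U$. The distance in Theorem 1 is then at least $\int_U\mu_0>\delta(\beta)$, a contradiction.

For the second claim, consider the part of $v^{-1/2}|\mathbf m_v|_2$ formed by its $n$ heaviest atoms. Along subsequences, it converges to a finitely supported measure dominated by a limit point $\nu$. By Theorem 1, the singular part of $b^{1/5}\nu$ has mass at most $\delta(\beta)$, while $b^{1/5}\nu$ has mass at least $Q_0-\delta(\beta)$. $\square$

*Proof of Theorem 2.* Implied constants depend only on $\bar x,\alpha,\varphi$. Let $\bar r,\bar c_j,\bar h_j$ be the quantities of Definition 1 for $\bar x$. Take any solution $\mathbf m$, with $\rho$, $r_i$ and the empirical certificate $\eta$ as in Lemma 1. Write $P_i=P_{r_i}$.

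When all columns equal $\bar x$, the measure $\sum_j(\bar c_j/b)\,\delta_{\bar y_j}$ is an equilibrium and all residuals equal $\bar r$. The projection onto $\mathcal K$ is 1-Lipschitz, so $\frac1v\sum_i\|r_i-\bar r\|^2\le\sigma^2$. The map $r_\rho$ is also 1-Lipschitz, so $\|r_i-r_{i'}\|\le2\sigma$. Hence $\|r_i-\bar r\|\le3\sigma$ for every $i$.

Suppose that $\eta(\theta)=b^2$. Then $P_i(\theta)\ge b$ for some $i$, so $\langle\bar r,\varphi(\theta)\rangle\ge\alpha-O(\sigma)$. For small $\sigma_0$, the point $\theta$ thus lies in a neighbourhood of some $\bar y_j$ on which $P_i''\le-\bar h_j/2$ for all $i$. We have $P_i'(\bar y_j)=O(\sigma)$. In that neighbourhood, all the $P_i'$ therefore have the same strict sign on each side of $I_j=[\bar y_j-C_1\sigma,\bar y_j+C_1\sigma]$, for a suitable constant $C_1$. Since $\eta'(\theta)=0$, we get $\theta\in I_j$.

It follows that $x_i-r_i=\sum_j\mathbf m_i(I_j)\,(\varphi(\bar y_j)+O(\sigma))$. By (iii),

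$$\tfrac12\bar c_j\le\mathbf m_i(I_j)=\int_{I_j}(P_i)_+\,d\rho\le2\bar c_j\qquad\text{for all }i,j. \tag{17}$$

In particular, each $I_j$ meets the support. On $I_j$ we have $P_i'=O(\sigma)$, so $P_i$ oscillates by $O(\sigma^2)$.

(a) By (17), the $\rho$-averages of the functions $(P_i)_+$ over $I_j$ are within a factor $4$ of one another. The largest is at least $b-O(\sigma^2)$. If $C$ is large, then $P_i\ge b/4-O(\sigma^2)\ge b/5$ on $I_j$ for all $i$, and

$$\eta''=\frac2v\sum_i\big(P_i'^2+P_iP_i''\big)\le O(\sigma^2)-\tfrac15b\,\bar h_j<0\quad\text{on }I_j .$$

So $\eta=b^2$ at exactly one point $\theta_j$ of $I_j$. The residuals, and hence the $\theta_j$, are the same for all solutions. The $\varphi(\theta_j)$ are linearly independent, so the solution is unique.

(b) Suppose that the support has at most $k$ points. By (17), it consists of one point $\theta_j$ in each $I_j$, and $P_i(\theta_j)>0$ for all $i$ and $j$. Then $x_i-Mr_i$ does not depend on $i$, where

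$$M=\mathrm{Id}+\sum_j\rho(\{\theta_j\})\,\varphi(\theta_j)\varphi(\theta_j)^\top .$$

Let $\lambda_{\min}$ be the smallest eigenvalue of the empirical covariance. The empirical variance of $P_i'(\theta_1)$ is at least $\lambda_{\min}\|M^{-1}\varphi'(\theta_1)\|^2$. The symmetric matrix $M$ is the identity on the orthogonal complement of the $\varphi(\theta_j)$, so $\|M^{-1}\varphi'(\theta_1)\|\gtrsim1$ by (iii). Also $\frac1v\sum_iP_i(\theta_1)\le b$ and $P_i''=O(1)$. Hence

$$\eta''(\theta_1)\ge c\,\lambda_{\min}-O(b)$$

for some constant $c>0$. The right side is positive when $C\beta<\lambda_{\min}$ and $C$ is large. This is impossible at an interior maximum of $\eta$. $\square$

## 4 Conclusion

A positive group weight does not suffice to keep the sparse-group Beurling-Lasso sparse as channels are added. Even when every channel is nondegenerate for the scalar problem, a small fixed $\beta$ leads to a limit that is mostly absolutely continuous, with a profile close to (2). For a homogeneous region, the weight needed to recover the correct number of spikes is of the order of the noise variance.

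Our proof of Theorem 1 uses a one-dimensional parameter and data confined to the regular set. We leave open the case of Gaussian noise, the case of higher-dimensional parameters such as those of [2], and the exact weight at which the continuous part appears.
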